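# When optimal recommendations are only logarithmically diverse

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who will consume only one recommendation is often best served by a diverse set. Peng, Raghavan, Pierson, Kleinberg and Garg carry this principle over to users and items embedded on a sphere. In a continuous relaxation, they show that spreading items uniformly optimizes the exponential rate at which the probability of satisfying the user approaches one. We ask how much of this diversity is present in an optimal set of $n$ items.

The answer can be very little. We assume a user density bounded away from zero and infinity, and a log-failure kernel whose harmonic coefficients are nonzero and decay geometrically. On the circle, with decay rate $r$ and a piecewise smooth density that has a jump or kink, all but $O(\log n)$ items of an optimal set share just $(1+o(1))\log n/\log(1/r)$ embeddings. The same holds along a subsequence for every non-analytic density. In every fixed dimension, optimal sets approach the uniform distribution at Wasserstein rate $O(1/\log n)$, and this rate cannot be improved for any non-analytic density. On the circle we also locate the smoothness threshold at which linearly many embeddings return.

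## 1 Introduction

One explanation for the value of diverse recommendations is that users consume few of them. Peng et al. [1] make this precise for finitely many item types. When an item either satisfies the user or fails to, and all types have the same success probability, large optimal sets represent the types equally, whatever their popularity.

Recommender systems usually describe items by vectors, however. For this setting, [1, Appendix C.2] proves an analogue of equal representation: the uniform distribution on the sphere is optimal. That result replaces the set of items by a density, and it retains only the exponential rate of the objective. Can it be strengthened to say that actual optimal sets are well spread?

We determine how far such a strengthening can go for analytic kernels.

- Optimal sets do converge to the uniform distribution. For non-analytic user densities, the best possible rate is $1/\log n$. Well-spread sets on the $d$-sphere achieve $n^{-1/d}$.
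- On the circle, one jump or kink in a piecewise smooth density makes the optimal items coincide exactly, in logarithmically many groups. We find the number of groups, including the leading constant, together with their typical sizes and spacing.

### 1.1 Model

We use the embedding model of [1]. Let $\sigma$ be the uniform probability measure on the sphere $\mathbb S^d\subset\mathbb R^{d+1}$. The user's preference $u$ has density $\mu$ with respect to $\sigma$. **Throughout, $\mu$ is bounded above and below by positive constants.**

Given $u$, items fail to satisfy the user independently. An item with embedding $v$ fails with probability $p(u,v)\in(0,1)$, a continuous function of $u\cdot v$. A multiset $S$ of embeddings therefore fails with probability
$$F(S)=\int\mu(u)\prod_{v\in S}p(u,v)\,d\sigma(u).$$
Let $S_n$ be any minimizer of $F$ among multisets of size $n$. Limits are taken as $n\to\infty$ with $d,p,\mu$ fixed.

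The integral operator with kernel $-\log p$ multiplies spherical harmonics of degree $k$ by a number $\lambda_k$. On the circle, these numbers are the Fourier coefficients of $-\log p$. We call $p$ ***regular*** if $\lambda_k\ne0$ for all $k\ge1$ and
$$0<\liminf|\lambda_k|^{1/k}\le\limsup|\lambda_k|^{1/k}<1.$$
A regular $p$ has ***rate*** $r$ if $|\lambda_k|^{1/k}\to r$. Two basic examples, with $t_0>1$, are
$$p(u,v)=q\,(t_0-u\cdot v)\qquad\text{and}\qquad p(u,v)=1-e^{-\beta(t_0-u\cdot v)},$$
where $0<q<1/(t_0+1)$ and $\beta>0$. In the first, the success probability is *affine* in cosine similarity. In the second, it is *Gaussian* in $\|u-v\|$. Both are regular in every dimension, and on the circle both have rate $t_0-\sqrt{t_0^2-1}$ (Appendix B.8).

**Table 1.** Number of distinct embeddings in an optimal set on the circle. In the first three rows, $p$ has rate $r$.

| Result | Setting | Distinct embeddings |
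|---|---|---|
| Thm. 1 | $\mu$ piecewise smooth, with a jump in $\mu$ or a derivative | $\Theta(\log n)$ |
| Thm. 3 | Fourier coefficients of $\log\mu$ decay at exact rate $\tau\in(r,1)$ | $\Theta(\log n)$ |
| Thm. 3 | They decay at a rate $\tau<r$ | $\Theta(n)$ |
| Thm. 4 | Gaussian kernel, non-analytic $\mu$, and beta, exponential or Pareto item values | $O(1)$ |

### 1.2 An illustrative example: Genres that the model does not contain

Steck [2] considers a user who wants romance 70 percent of the time and action 30 percent of the time. Here is a continuous version.

**Example 1.** The user's preference is uniform on one half of the circle with probability $0.7$, and uniform on the other half with probability $0.3$. Let $p(u,v)=(5-4\,u\cdot v)/10$. A perfectly aligned item then succeeds with probability $0.9$, and an opposite item with probability $0.1$. This kernel has rate $1/2$.

By Theorem 1, the optimal set places almost all of its items at $(1+o(1))\log_2n$ points. Most of these points are nearly evenly spaced and receive nearly equal shares. The recommender has a continuum of embeddings to choose from, but it invents a short list of genres and represents them equally. To double the number of genres, one must square the number of recommendations.

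### 1.3 Intuition for the main result

Consider the posterior distribution of the user's preference, given that every recommendation has failed. The recommender wants this posterior to be flat, since a peak marks a neglected taste.

Each item changes the $k$-th Fourier coefficient of the log-posterior by about $r^k$. So $n$ items can flatten the frequencies up to the point $N$ where $nr^N=1$. A kink in $\mu$ has substantial content beyond that point. To act on frequencies near $N$ with full strength, the items must line up in phase, at about $N$ evenly spaced positions.

### 1.4 Related work

Maximizing the chance of at least one satisfactory result is a standard route to diversity in search [3]. The closest result for our model is the proposition of [1] described above. It does not address convergence of finite optimal sets, or their structure. Li and Zhu [4] find, in a different model of curation, that smoothly correlated tastes can favor policies supported on endpoints. Dong, Jhunjhunwala and Kanoria [5] study recommendation set size and communication in a spherical model.

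Our closest methodological predecessors are Polyanskiy and Wu [6] and Dytso et al. [7]. They bound the number of atoms of an optimal measure by counting zeros of an analytic function that arises from the optimality conditions. We borrow this strategy. Their problems are convex and have free weights, whereas ours is nonconvex and gives every item weight one. In addition, our analytic function tends to zero as $n$ grows. Most of the work lies in determining its size from both sides, which is what yields a sharp constant. Appendix A gives further credits.

## 2 Evaluating diversity

The model has no prescribed types, so we read them off from the solution.

**Definition 1.** A ***type*** of $S$ is an embedding that occurs at least twice in $S$. A ***singleton*** is an embedding that occurs exactly once.

We also use a measure that is insensitive to small perturbations of the items.

**Definition 2.** $W(S)$ is the 1-Wasserstein distance, for the geodesic metric, between $\sigma$ and the empirical distribution of $S$.

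Any transport plan moves $u$ by at least $\operatorname{dist}(u,S)$. Hence $W(S)\ge\int\operatorname{dist}(u,S)\,d\sigma(u)$.

## 3 Main results

We identify densities that agree almost everywhere, and "analytic" means real-analytic. Section 4 outlines the main argument, and Appendix B contains complete proofs.

### 3.1 Emergent types on the circle

A density on the circle is *piecewise smooth* if finitely many points cut the circle into arcs on which it is $C^\infty$ up to the endpoints. It has a *break* if it, or one of its derivatives, jumps at one of these points.

**Theorem 1 (Logarithmically many types).** *Let $d=1$, let $p$ have rate $r$, and put*
$$N=\frac{\log n}{\log(1/r)}.$$
*Suppose $\mu$ is piecewise smooth and has a break. Let $S_n$ have $m$ types, with multiplicities $a_1,\dots,a_m$. Then:*

*(i) **[Number]** $m=(1+o(1))N$, and there are at most $(1+o(1))N$ singletons.*

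*(ii) **[Equal representation]** $\sum_{t=1}^m|a_t/n-1/m|\to0$.*

*(iii) **[Equal spacing]** All but $o(m)$ of the arcs between consecutive types have length $(1+o(1))2\pi/m$.*

*If $\mu$ is only assumed to be non-analytic, then (i)–(iii) hold along an infinite sequence of $n$.*

The leading constant does not depend on $\mu$. An arbitrarily small jump in the hundredth derivative eventually has the same effect as the jump in Example 1.

Concentration also persists for nearly optimal sets.

**Proposition 1.** *Let $d=1$, let $p$ have rate $r$, and let $\mu$ be piecewise smooth with a break. Fix $\delta\in(0,1)$. There are sets $A_n$ with $\sigma(A_n)\to0$ such that, for large $n$, every $S$ of size $n$ with $F(S)\le(1+n^{-\delta})F(S_n)$ has all but at most $2n^{1-\delta/2}$ of its items in $A_n$.*

### 3.2 The rate of diversification in any dimension

Let $\Delta_M$ be the $L^2(\sigma)$ distance from $\log\mu$ to the polynomials of degree at most $M$. For example, a density with different constant values on two hemispheres has $\Delta_M\asymp M^{-1/2}$.

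**Theorem 2 (The optimal rate).** *Let $d\ge1$ and let $p$ be regular. There are constants $c,C>0$, depending on $d,p,\mu$, such that:*

*(i) $W(S_n)\le C/\log n$ for all large $n$.*

*(ii) If $\mu$ is not analytic, then for infinitely many $n$, at least half of the sphere lies at distance at least $c/\log n$ from every item of $S_n$. For these $n$, $W(S_n)\ge c/(2\log n)$.*

*(iii) If $\Delta_M\asymp M^{-\alpha}$ for some $\alpha>0$, then the conclusion of (ii) holds for all large $n$, and so $W(S_n)=\Theta(1/\log n)$.*

Part (i) extends the uniformity result of [1] to actual optimal sets. Parts (ii) and (iii) show that this extension has the best possible rate.

### 3.3 A smoothness threshold

Even analytic densities can cause a collapse. What matters is whether $\log\mu$ is smoother than $\log p$.

**Theorem 3 (Logarithmic versus linear).** *Let $d=1$, let $p$ have rate $r$, and put $\tau=\limsup_k|\widehat{\log\mu}(k)|^{1/k}$. The number of distinct embeddings in $S_n$ is:*

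*(i) always at least $(1-o(1))\log n/\log(1/r)$;*

*(ii) $\Theta(n)$ if $\tau<r$;*

*(iii) $O(\log n)$ along an infinite sequence of $n$ if $\tau>r$. The bound holds for all large $n$ if, in addition, $\tau<1$ and the limsup is a limit.*

The wrapped Cauchy densities $\mu(u)\propto(1-2\tau\cos u+\tau^2)^{-1}$ have $\widehat{\log\mu}(k)=\tau^k/k$. Within this family, the count drops from $\Theta(n)$ to $\Theta(\log n)$ as $\tau$ passes $r$.

### 3.4 Continuous item values

For finitely many types, [1, Theorem 1(ii)–(iv)] shows that beta, exponential and Pareto values give shares proportional to a power $\gamma>0$ of popularity. One might expect optimal embeddings to have a limiting density proportional to $\mu^\gamma$.

To test this, give each item that does not fail an independent value distributed as $X\ge0$, and give failed items value zero. The objective is now the expected value of the best item.

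**Theorem 4 (Boundedly many embeddings).** *Let $d=1$. Suppose $1-p$ is analytic and has no vanishing Fourier coefficient, as in the Gaussian example. Let $X$ be beta, exponential, or Pareto with finite mean. If $\mu$ is not analytic, then the number of distinct embeddings in an optimal set is bounded independently of $n$.*

In this setting, every limit of optimal sets is finitely supported, so there is no limiting density.

## 4 Sketch of proofs

We outline Theorem 1(i). Let $g$ be the posterior density of $u$ given that $S_n$ fails. Let $D(v)$ be the posterior mean of $-\log p(u,v)$, shifted to have mean zero in $v$.

Moving one item shows that $D'$ vanishes on $S_n$. Pulling two coincident items apart shows that $D''\le0$ at each type. The number of types is therefore at most half the number of zeros of $D'$, counted with multiplicity. Two estimates control that number.

1. On the circle, $|D'|\le n^{-1+o(1)}$. Comparison with a convex relaxation gives only $n^{-1/2+o(1)}$. We gain the other half of the exponent because $D'$ vanishes on $S_n$, and $S_n$ integrates low frequencies almost exactly.
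2. Some Fourier coefficient of $g$ at a nonzero frequency at most $(1+o(1))N$ has size $n^{-o(1)}$. This is where the break in $\mu$ enters.

Together, these say that $D'$ is nearly extremal in Hadamard's three-lines inequality. That determines the mean of $\log|D'|$, and Jensen's formula then allows at most $(2+o(1))N$ zeros.

For the matching lower bound, a set that integrates frequencies below $(1-o(1))N$ almost exactly can put at most a share $(1+o(1))/N$ at any one point.

## 5 Conclusion

For regular kernels, the consumption constraint does push optimal embeddings toward uniformity. When the user density is not analytic, however, no convergence rate better than logarithmic holds. On the circle, a break in the density leads the optimizer to rebuild the finite-type model of [1], with equal representation of about $\log n/\log(1/r)$ types.

**Limitations and future work.** Our results are asymptotic, assume that one item is consumed, and allow any embedding to be chosen repeatedly. They concern the composition of optimal sets, and do not say that imposing diversity is expensive. In Example 1, equally spaced items fail only about $1/\sqrt{0.84}\approx1.09$ times as often as optimal ones when $n$ is large. A designer who wants fine-grained variety there can have it cheaply, but must ask for it. We do not determine the number of distinct embeddings for $d\ge2$, or the behavior at $\tau=r$.

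## A Additional related work

**Discrete optimizers.** Analyticity is known to force discrete optimal measures in rate-distortion theory [8], rational inattention [9], and certain energy problems on the circle [10]. Theorem 4 adapts this mechanism to finite sets, uniformly in $n$. Theorem 1 concerns a different situation, in which the limiting measure is uniform and the clustering is invisible in the limit. Weak convergence of optimal configurations has been studied for the related polarization problem [11].

**Extremal polynomials.** For the affine kernel on the circle, $F(S)$ is proportional to $\int|P|^2\mu\,d\sigma$, where $P$ is the monic polynomial with zeros $re^{iv}$ for $v\in S$. Our problem is then Szegő's extremal problem with the zeros confined to a smaller circle. The number $\tau$ in Theorem 3 is the critical radius that Nevai and Totik [12] identified for the unconstrained problem.

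**Techniques.** Our rounding lemma is in the spirit of equal-weight quadrature [13], and its proof uses the classical contour-shifting analysis of the trapezoidal rule. The bound on multiplicities is the usual Christoffel function argument. Our treatment of jumps uses a Pohozaev-type identity.

## B Proofs

Constants $c,C>0$ may depend on $d,p,\mu$ and may change between lines. Integrals and norms are with respect to $\sigma$ unless another measure is shown. We identify a multiset with its counting measure. On the circle $\mathbb R/2\pi\mathbb Z$, we write $\hat\nu(k)=\int e^{-ikx}d\nu(x)$ and $\lambda_{-k}=\lambda_k$.

We use the following published facts.

**(F1)** [14, Chapters 1, 2 and 4] The degree-$k$ harmonic component of a signed measure of total variation one has sup norm at most $C(k+1)^{d-1}$. Fix a smooth $\omega:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $V_M$ multiply the degree-$k$ component by $\omega(k/M)$. The kernel of $V_M$ has $L^1$ norm at most $C$, and $\|\varphi-V_M\varphi\|_\infty\le C/M$ for every 1-Lipschitz $\varphi$.

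**(F2)** [15] Within a fixed ball of $\mathbb R^d$, the $\delta$-neighborhood of the zero set of a nonzero polynomial of degree at most $M$ has volume at most $CM\delta$. Using two stereographic charts, the same bound holds on $\mathbb S^d$ for a polynomial that does not vanish identically there.

### B.1 A convex relaxation

Let $K$ be the operator with kernel $K(u,v)=-\log p(u,v)-\lambda_0$, so that $K\sigma=0$. Put $f=\log\mu-\int\log\mu$. For a finite positive measure $\nu$, define
$$\mathcal E(\nu)=\log\int e^{f-K\nu},\qquad g_\nu=e^{f-K\nu-\mathcal E(\nu)},\qquad D_\nu=Kg_\nu .$$
For $S$ of size $n$, we have $\log F(S)=\mathcal E(S)+\int\log\mu-n\lambda_0$. So $S_n$ minimizes $\mathcal E$ among such multisets. The functional $\mathcal E$ is convex, and $|\mathcal E(\nu)-\mathcal E(\nu')|\le\|K(\nu-\nu')\|_\infty$.

Since $f-K\nu$ has mean zero,
$$\mathcal E(\nu)=\mathrm{KL}(1\,\|\,g_\nu)=\int\rho_\nu,\qquad\text{where }\rho_\nu=g_\nu-1-\log g_\nu\ge0.$$
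Pinsker's inequality then gives
$$\|g_\nu-1\|_1\le\sqrt{2\mathcal E(\nu)},\qquad\|f-K\nu\|_1\le\sqrt{2\mathcal E(\nu)}+2\mathcal E(\nu).\tag{1}$$
Expanding the logarithm in the definition of relative entropy gives
$$\mathcal E(\nu')-\mathcal E(\nu)=\mathrm{KL}(g_\nu\|g_{\nu'})-\int D_\nu\,d(\nu'-\nu).\tag{2}$$
For small perturbations, the KL term is $O(\|K(\nu'-\nu)\|_\infty^2)$.

Write $g,\rho,D$ for the functions associated with $S_n$. Moving one item in (2) shows that
$$\nabla D=0\quad\text{on }S_n.\tag{3}$$
On the circle, replacing two copies of $v$ by $v\pm h$ changes $\mathcal E$ by $-h^2D''(v)+O(h^4)$. Hence
$$D''(v)\le0\quad\text{at every type }v.\tag{4}$$

Let $\mathcal E_n$ be the minimum of $\mathcal E$ over positive measures of mass $n$. By weak compactness, it is attained at some $\nu_n^*$. It is nonincreasing in $n$, because adding a multiple of $\sigma$ leaves $\mathcal E$ unchanged. Write $g^*,D^*$ for the functions associated with $\nu_n^*$, and put $H=\max D^*-D^*\ge0$.

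Perturbing $\nu_n^*$ toward point masses shows that $\int D^*d\nu^*_n=n\max D^*$. So (2) gives, for every $\nu$ of mass $n$,
$$\mathcal E(\nu)-\mathcal E_n=\mathrm{KL}(g^*\|g_\nu)+\int H\,d\nu.\tag{5}$$
Applying (2) to $\nu_n^*$ and the zero measure gives
$$\int H=\max D^*\le\mathcal E_0/n.\tag{6}$$
Applying it to $S_n$ and $\nu^*_{n'}$, for $n'>n$, gives
$$\mathcal E_n-\mathcal E_{n'}\le\int D\,d(\nu_{n'}^*-S_n)\le2n'\|D\|_\infty.\tag{7}$$

**Lemma B.1.** *If $p$ is regular, then for large $n$,*
$$c\,\Delta_{\lceil C\log n\rceil}^2-n^{-2}\le\mathcal E_n\le C\Delta^2_{\lfloor c\log n\rfloor}.$$
*In particular, $\mathcal E_n\to0$. If $\mu$ is not analytic, then $\mathcal E_n-\mathcal E_{2n}\ge n^{-o(1)}$ along an infinite sequence of $n$.*

*Proof.* For the upper bound, let $M=\lfloor c\log n\rfloor$, and let $\phi$ be the mean-zero polynomial with $K\phi=V_Mf$. Regularity and (F1) give $\|\phi\|_\infty\le C^M\le n$ when $c$ is small. Thus $(n+\phi)\sigma$ is a positive measure of mass $n$. The function $h=f-V_Mf$ is uniformly bounded and has mean zero, so
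$$\mathcal E_n\le\log\int e^h\le\int(e^h-1-h)\le C\|h\|_2^2\le C\Delta_M^2.$$

For the lower bound, choose $M=O(\log n)$ so that $\|(I-V_M)K\nu_n^*\|_\infty\le1/n$, and put $h=\log g^*$. Then $(I-V_M)h$ is within $1/n$ of $(I-V_M)f$, and so it is uniformly bounded.

The even convex function $\chi(x)=\sqrt{1+x^2}-1$ satisfies $\chi(x)\le C(e^x-1-x)$, and $\chi(Ax)\le A^2\chi(x)$ for $A\ge1$. The operator $I-V_M$ has a symmetric kernel of bounded total variation. Jensen's inequality therefore gives
$$\|(I-V_M)h\|_2^2\le C\int\chi\big((I-V_M)h\big)\le C\int\chi(h)\le C\mathcal E_n.$$
Hence $\Delta_{2M}\le C\sqrt{\mathcal E_n}+1/n$.

Finally, suppose $\mathcal E_n-\mathcal E_{2n}\le n^{-\delta}$ for some $\delta>0$ and all large $n$. Summing over $n,2n,4n,\dots$ gives $\mathcal E_n=O(n^{-\delta})$. By the lower bound, $\Delta_M$ decays exponentially, which makes $f$ analytic. ∎

### B.2 A zero-counting lemma

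Let $Z(G)$ be the number of real zeros of $G$ per period, counted with multiplicity.

**Lemma B.2.** *Let $G\not\equiv0$ be $2\pi$-periodic, real on $\mathbb R$, and holomorphic near the strip $|\Im z|\le b$. Suppose $|G|\le B_0$ on $\mathbb R$ and $|G|\le B_1$ on $\Im z=b$. Put $B=\max_{\Im z=b/2}|G|$ and $C_b=(b/\pi)\cosh(\pi^2/b)$. Then*
$$\int\log\frac{B_0}{|G|}\le C_b\log\frac{\sqrt{B_0B_1}}{B},\qquad Z(G)\le\frac2b\int\log\frac{B_1}{|G|}.$$
*Moreover, $B\ge\max_{\mathbb R}|G|$, and $B\ge|\hat G(k)|e^{|k|b/2}$ for every $k$.*

*Proof.* The function
$$w(x+iy)=\log|G(x+iy)|-(1-y/b)\log B_0-(y/b)\log B_1$$
is subharmonic and nonpositive for $0\le y\le b$. Seen from $x_0+ib/2$, harmonic measure on the lower edge has density $1/(2b\cosh(\pi(x-x_0)/b))$. Keeping only the part with $|x-x_0|\le\pi$ gives $w(x_0+ib/2)\le C_b^{-1}\int w$. Choosing $x_0$ where $B$ is attained proves the first inequality.

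By Jensen's formula for an annulus, $y\mapsto\int\log|G(x+iy)|\,d\sigma(x)$ is convex, and its derivative jumps by $Z(G)$ at $0$. This function is even, so its right derivative at $0$ is $Z(G)/2$. Comparing its values at $0$ and $b$ proves the second inequality.

The last two claims follow from the maximum principle and from shifting the contour that defines $\hat G(k)$. ∎

### B.3 A rounding lemma

In this subsection and the next, $d=1$ and $p$ has rate $r$. For fixed $\theta>0$, we repeatedly use
$$|\lambda_k|=r^kn^{o(1)}\ \text{ uniformly for }1\le k\le\theta N,\qquad\sum_{k>\theta N}k|\lambda_k|\le n^{-\theta+o(1)}.\tag{8}$$

**Lemma B.3.** *Let $L$ be a positive integer. Let $\phi$ be periodic, real on $\mathbb R$, of mean zero, and holomorphic near $|\Im z|\le y$, with $|\phi|\le L/2$ on that strip. There are points $v_1,\dots,v_L$ such that*
$$\Big|\sum_j\psi(v_j)-\int\psi\,(L+\phi)\Big|\le\frac{3L}{e^{Ly/2}-1}$$
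*for every periodic $\psi$ that is holomorphic near the strip and bounded by $1$ on it.*

*Proof.* Put $\Theta(z)=Lz+\int_0^z\phi(\zeta)\,d\zeta$. This function is increasing on $\mathbb R$ and satisfies $\Theta(z+2\pi)=\Theta(z)+2\pi L$. Let $v_j=\Theta^{-1}(2\pi j)$. Poisson summation gives
$$\sum_j\psi(v_j)=\sum_{\ell\in\mathbb Z}\int\psi\,\Theta'e^{i\ell\Theta}.$$
The term $\ell=0$ is $\int\psi(L+\phi)$. For $\ell\ne0$, shift the contour to $\Im z=y\operatorname{sgn}\ell$. There $|\Theta'|\le3L/2$ and $|e^{i\ell\Theta}|\le e^{-|\ell|Ly/2}$. Summing over $\ell$ gives the bound. ∎

**Lemma B.4 (Rounding).** $\mathcal E(S_n)\le\mathcal E_n+O(N^3/n)$.

*Proof.* We round most of the mass crudely and reserve a few items to correct the error. Let $M=\lceil2N\rceil$, $L=M^3$ and $\nu_1=(1-L/n)\nu_n^*$. By convexity, $\mathcal E(\nu_1)\le\mathcal E_n+L\mathcal E_0/n$.

Let $\nu_2$ consist of $n-L$ points at the quantiles of $\nu_1$, so that the two distribution functions differ by at most $1$. Integration by parts gives $|\hat\nu_1(k)-\hat\nu_2(k)|\le2\pi|k|$.

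Let $\phi$ be the Fourier series of $\nu_1-\nu_2$ truncated to $|k|\le M$. On the strip $|\Im z|\le1/M$, we have $|\phi|\le CM^2\le L/2$ for large $n$. Lemma B.3, applied to the functions $K(u,\cdot)$, gives a set $\nu_3$ of $L$ points with $\|K\nu_3-K\phi\|_\infty\le CLe^{-M^2/2}$. By (8), $\|K(\nu_1-\nu_2)-K\phi\|_\infty\le n^{-2+o(1)}$.

The multiset $\nu_2+\nu_3$ therefore has size $n$ and satisfies $\mathcal E(\nu_2+\nu_3)\le\mathcal E(\nu_1)+O(1/n)$. ∎

### B.4 Proofs of Theorem 1 and Proposition 1

Write $U=KS_n$, and fix $\varepsilon\in(0,1/2)$. Steps 1 and 2 hold for every $\mu$.

**Step 1: $S_n$ integrates low frequencies.** Lemma B.4 and (1) give $\|U\|_1=O(1)$. Hence
$$|\hat U(k)|=|\lambda_k\hat S_n(k)|\le\min(C,\,n|\lambda_k|)\qquad(k\ne0).\tag{9}$$
By (8), the sum of $|\hat S_n(k)|/n$ over $0<|k|\le(1-\varepsilon)N$ is $o(1)$.

For any trigonometric polynomial $P$, the Fourier coefficients of $|P|^2$ are at most $\|P\|_2^2$ in modulus. So, uniformly over $P$ whose frequencies lie in an interval of length $(1-\varepsilon)N$,
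$$\frac1n\sum_{v\in S_n}|P(v)|^2=(1+o(1))\|P\|_2^2.\tag{10}$$

Letting $\varepsilon\to0$ slowly, we obtain integers $M=(1-o(1))N$ such that (10) holds for the frequencies $0,\dots,M-1$. For each distinct embedding $v$ in $S_n$, of multiplicity $a_v$, put $x_v=\sqrt{a_v/n}\,(e^{ikv})_{0\le k<M}$. Then
$$\sum_vx_vx_v^*\preceq(1+o(1))I,\qquad\text{and so}\qquad\max_v\frac{a_v}{n}\le\frac{1+o(1)}N.\tag{11}$$

**Step 2: $\|D'\|_\infty$ and $\|H\|_\infty$ are at most $n^{-1+o(1)}$.** By (6), $|\widehat{D^*}(k)|\le\min(\mathcal E_0/n,|\lambda_k|)$ for $k\neq0$. Thus $\sum_k|k\,\widehat{D^*}(k)|\le n^{-1+o(1)}$, which proves the claim for $H$.

By (5), Lemma B.4 and Pinsker's inequality,
$$\|g-g^*\|_1\le n^{-1/2+o(1)}.\tag{12}$$
Consequently $|\hat D(k)|\le|\widehat{D^*}(k)|+|\lambda_k|n^{-1/2+o(1)}$.

Let $P$ be the Fourier series of $D'$ truncated to $|k|\le(1-\varepsilon)N/2$. By (8),
$$\|D'-P\|_\infty\le n^{-1+\varepsilon/2+o(1)}.$$
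By (3), the same bound holds for $|P|$ on $S_n$. By (10), it holds for $\|P\|_2$. It then holds for $\|P\|_\infty\le C\sqrt N\|P\|_2$, and hence for $\|D'\|_\infty$. Since $\varepsilon$ is arbitrary, the claim follows.

**Step 3: $g$ has a large Fourier coefficient.** We show that
$$\Gamma:=\max_{1\le k\le(1+\varepsilon)N}|\hat g(k)|\ge n^{-o(1)}.\tag{13}$$
For general non-analytic $\mu$, we prove this along the sequence from Lemma B.1. For densities with a break, we prove it for all $n$.

*Non-analytic densities.* Put $Q=K(\nu_{2n}^*-S_n)$. It has mean zero, and (1) gives $|\hat Q(k)|\le\min(C,3n|\lambda_k|)$. By (7) and (8),
$$n^{-o(1)}\le\mathcal E_n-\mathcal E_{2n}\le\int gQ\le CN\Gamma+n^{-\varepsilon+o(1)}.$$
This proves (13) along the sequence.

*Densities with a break.* Let $\mathcal B$ be the finite set of cut points. Let $j\ge0$ be the least order of a derivative of $f$ that jumps, and let $J_x$ be its jump at $x\in\mathcal B$. Integration by parts gives
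$$\hat f(k)=\frac1{2\pi(ik)^{j+1}}\sum_{x\in\mathcal B}J_xe^{-ikx}+O(|k|^{-j-2}).$$
Lemmas B.1 and B.4 then yield
$$\int\rho=\mathcal E(S_n)=O(N^{-2j-1}).\tag{14}$$

*Case $j\ge1$.* The Vandermonde matrix of the numbers $e^{-ix}$, $x\in\mathcal B$, is invertible. So among any $|\mathcal B|$ consecutive integers $k$, one satisfies $|\sum_xJ_xe^{-ikx}|\ge c$. Choose such a $k$ between $(1+\varepsilon/2)N$ and $(1+\varepsilon)N$. Since $g=1+\log g+\rho$, we have
$$|\hat g(k)|\ge|\hat f(k)|-n|\lambda_k|-\int\rho\ \ge\ cN^{-j-1}-n^{-\varepsilon/2+o(1)}-CN^{-2j-1}.$$
This proves (13).

*Case $j=0$.* Suppose that $\Gamma\le n^{-\delta}$ along a subsequence, for some $\delta>0$. By (14), we may also assume that the measures $N\rho\,\sigma$ converge weakly to a finite measure $\eta$. Fix a point $x_0$ where $f$ jumps. We show that $\eta(\{x_0\})$ is both positive and zero.

Let $M'=\lceil2N\rceil$. The kernel of $V_{M'}$ has $L^1$ norm $O(1)$ and sup norm $O(N)$. Since $|\log g|\le1+C\rho$, (14) shows that $V_{M'}\log g$ is uniformly bounded. So is
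$$V_{M'}U=V_{M'}f-V_{M'}\log g-\mathcal E(S_n).$$
Bernstein's inequality, with (8) and (9) for the remainder $U-V_{M'}U$, gives $\|U'\|_\infty=O(N)$.

One of the one-sided limits of $\log g$ at $x_0$ has modulus at least $|J_{x_0}|/2$. It follows that $\rho\ge c$ on an arc of length $c/N$ ending at $x_0$. Hence $\eta(\{x_0\})>0$.

Now fix a smooth function $\psi$ that vanishes on $\mathcal B$. Then $\psi\rho$ is Lipschitz, and $\rho'=(g-1)(f'-U')$ off $\mathcal B$. Therefore
$$\int\psi'\rho=\int(g-1)\psi U'-\int(g-1)\psi f'.\tag{15}$$
We claim that both terms on the right are $o(1/N)$.

For the first term, (8) and (9) show that the Fourier coefficients of $U'$ have absolute sum $O(N^2)$. Those beyond frequency $(1+\varepsilon/2)N$ contribute at most $n^{-\varepsilon/2+o(1)}$. The coefficients of $\psi$ beyond $\varepsilon N/2$ have absolute sum $O(N^{-4})$. So the coefficients of $\psi U'$ have absolute sum $O(N^2)$, and those beyond $(1+\varepsilon)N$ contribute $O(N^{-2})$. As $|\hat g|\le1$, the first term is $O(N^2\Gamma+N^{-2})$.

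For the second term, $\psi f'$ is Lipschitz. It is therefore within $O(1/N)$ of a bounded trigonometric polynomial of degree at most $N$. By (1) and (14), $\|g-1\|_1=O(N^{-1/2})$. So the second term is $O(N\Gamma+N^{-3/2})$.

Multiplying (15) by $N$ and passing to the limit gives $\int\psi'\,d\eta=0$. Take $\psi(x)=h\,\psi_0((x-x_0)/h)$, where $\psi_0$ is smooth and compactly supported with $\psi_0(0)=0$ and $\psi_0'(0)=1$. For small $h$, this function vanishes on $\mathcal B$. Letting $h\to0$ gives $\eta(\{x_0\})=0$. This contradiction proves (13).

**Step 4: Counting zeros.** Apply Lemma B.2 to $G=D'$ with $b=(1-\varepsilon)\log(1/r)$. Since $|\hat G(k)|\le|k\lambda_k|$, we may take $B_1$ to be a constant depending on $\varepsilon$. By Step 2, we may take $B_0=n^{-1+o(1)}$, with $B_0\ge1/n$.

The coefficient supplied by (13), together with (8), gives
$$B\ge n^{-o(1)}\big(re^{b/2}\big)^{(1+\varepsilon)N}=n^{-(1+\varepsilon)^2/2-o(1)}.$$
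So $\int\log(B_0/|G|)\le2\varepsilon C_b\log n$ for large $n$. The constant $C_b$ stays bounded as $\varepsilon\to0$, and therefore
$$\int\log\frac{B_0}{|G|}=o(\log n).\tag{16}$$
The second inequality of Lemma B.2 now gives $Z(D')\le(2+o(1))N/(1-\varepsilon)$. Since $\varepsilon$ is arbitrary,
$$Z(D')\le(2+o(1))N.\tag{17}$$

**Step 5: Parts (i)–(iii).** Let $D'$ have $m_1$ simple zeros with negative slope, and $m_2$ multiple zeros. By (3) and (4), $m\le m_1+m_2$.

By periodicity, $D'$ changes sign from negative to positive at least $m_1$ times. Each such change occurs at a simple zero of positive slope, or at a zero of multiplicity at least three. Hence
$$Z(D')\ge m_1+2m_2+m_1\ge2m,$$
and (17) gives $m\le(1+o(1))N$.

By (3) and (17), there are at most $(2+o(1))N-m$ singletons. The types therefore hold $n-O(N)$ items, and (11) forces $m\ge(1-o(1))N$. This proves (i).

Each share $a_t/n$ is at most $(1+o(1))/m$, and the shares sum to $1-o(1)$. This proves (ii).

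By (ii), all but $o(m)$ types satisfy $\|x_v\|^2\ge1-o(1)$, with a uniform error. Call these types *full*. By (11), the Gram matrix of the vectors of two full types has largest eigenvalue at most $1+o(1)$. Its off-diagonal entry is therefore $o(1)$. If the two types are at distance $\theta$, this means that
$$\frac{\sin(M\theta/2)}{M\sin(\theta/2)}=o(1),$$
which forces $\theta\ge(1-o(1))2\pi/m$.

The $(1-o(1))m$ arcs between consecutive full types have total length $2\pi$. So all but $o(m)$ of them have length $(1+o(1))2\pi/m$. The remaining types subdivide only $o(m)$ of these arcs. This proves (iii). ∎

**Proof of Proposition 1.** By (12), the bound (13) also holds for $g^*$. Step 4 therefore gives (16) for $G=H$ as well.

Let $A_n=\{H\le n^{-1-\delta/2}\}$. The integrand in (16) is nonnegative, and it is at least $(\delta/2)\log n$ on $A_n$. Hence $\sigma(A_n)\to0$.

For $S$ as in the statement, (5) and Lemma B.4 give $\sum_{v\in S}H(v)\le2n^{-\delta}$ for large $n$. So at most $2n^{1-\delta/2}$ items lie outside $A_n$. ∎

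### B.5 Proof of Theorem 2

**Part (i).** Let $S$ consist of $n$ independent uniform points. For $k\ge1$, its degree-$k$ component has expected squared $L^2$ norm at most $Cnk^{d-1}$. By (F1) and the exponential decay of $\lambda_k$, we get $\mathbb E\|KS\|_\infty\le C\sqrt n$. Hence $\mathcal E(S_n)\le C\sqrt n$, and (1) gives $\|KS_n\|_1\le C\sqrt n$.

For a spherical harmonic $Y$ of degree $k\ge1$, it follows that
$$\Big|\frac1n\sum_{v\in S_n}Y(v)\Big|=\frac{|\int Y\,KS_n|}{n|\lambda_k|}\le C^kn^{-1/2}\|Y\|_\infty.$$

Let $\varphi$ be 1-Lipschitz with mean zero, and let $M=\lfloor c\log n\rfloor$ with $c$ small. By this bound and (F1), the average of $V_M\varphi$ over $S_n$ is $O(n^{-1/4})$. The average of $\varphi$ is then $O(1/M)$. Kantorovich duality gives (i).

**Parts (ii) and (iii).** We first show that $\|D\|_\infty\ge n^{-C}$ for the relevant $n$. In (ii), this follows from (7) with $n'=2n$, along the sequence from Lemma B.1. In (iii), Lemma B.1 gives $\mathcal E_n\asymp(\log n)^{-2\alpha}$. For a large fixed integer $L$, we then have $\mathcal E_{n^L}\le\mathcal E_n/2$, and we apply (7) with $n'=n^L$.

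Since $D$ has mean zero, some directional derivative of $D$ at some point $u_0$ has size at least $n^{-C}$. Let $G$ be the derivative of $D$ along the one-parameter group of plane rotations that moves $u_0$ in that direction. Then $|G(u_0)|\ge n^{-C}$, and $G$ vanishes on $S_n$ by (3).

Rotations preserve harmonic degree. By (F1) and Bernstein's inequality, the degree-$k$ component of $G$ has sup norm at most $Ck^d|\lambda_k|$. On a great circle, that component is a trigonometric polynomial of degree at most $k$. So the restriction of $G$ to any great circle extends holomorphically to a fixed strip, where it is bounded by a fixed constant $A$.

Apply Lemma B.2 with $B_0=B_1=A$. On every great circle through $u_0$, the mean of $\log(A/|G|)$ is at most $C\log n$. This function is nonnegative, and polar coordinates about $u_0$ have bounded Jacobian. Therefore
$$\int_{\mathbb S^d}\log(A/|G|)\le C\log n.$$
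By Markov's inequality, there is a constant $C'$ such that $\xi=n^{-C'}$ satisfies $\sigma\{|G|\le2\xi\}\le1/4$.

Truncate the harmonic expansion of $G$ at a degree $M=O(\log n)$, obtaining a polynomial $P$ with $\|G-P\|_\infty\le\xi$. The set $\Omega=\{|P|\le\xi\}$ contains $S_n$ and has measure at most $1/4$. In particular, $P^2-\xi^2$ does not vanish identically on the sphere.

A point outside $\Omega$ that is within $\delta$ of $S_n$ is also within $\delta$ of $\{P^2=\xi^2\}$. By (F2),
$$\sigma\{u:\operatorname{dist}(u,S_n)<\delta\}\le\tfrac14+CM\delta.$$
Taking $\delta=c/\log n$ with $c$ small completes the proof. ∎

### B.6 Proof of Theorem 3

**Part (i)** follows from (11).

**Part (ii).** Since $\tau<r$, the function $\phi(x)=\sum_{k\ne0}\hat f(k)\lambda_k^{-1}e^{ikx}$ is holomorphic on a strip. It satisfies $K\phi=f$. Lemma B.3 with $L=n$ gives a set $S$ with $\|KS-f\|_\infty\le e^{-cn}$ for large $n$. Hence $\mathcal E(S_n)\le e^{-cn}$.

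By (1), $|\hat S_n(k)-\hat\phi(k)|\le4e^{-cn/2}/|\lambda_k|$ for $k\ne0$. For a small constant $c'>0$, we obtain $\sum_{0<|k|\le c'n}|\hat S_n(k)|=O(1)$. As in (10), every nonzero polynomial $P$ of degree at most $c'n$ then satisfies
$$\sum_{v\in S_n}|P(e^{iv})|^2\ge(n-O(1))\|P\|_2^2>0.$$
No such polynomial vanishes on all of $S_n$. So $S_n$ has more than $c'n$ distinct embeddings.

**Part (iii).** Fix $r<r'<\tau'<\tau$, and let $k=\lceil\log(2n)/\log(\tau'/r')\rceil$. As $n$ grows, $k$ takes every large integer value. For large $n$, we have $n|\lambda_k|\le\tau'^k/2$. Whenever $|\hat f(k)|\ge\tau'^k$, (1) gives
$$\sqrt{2\mathcal E_n}+2\mathcal E_n\ge|\hat f(k)|-n|\lambda_k|\ge\tau'^k/2,$$
and so $\mathcal E_n\ge n^{-C}$.

This happens for infinitely many $n$. Summing over $n,2n,4n,\dots$ as in Lemma B.1 shows that $\mathcal E_n-\mathcal E_{2n}\ge n^{-C-1}$ infinitely often.

If the limsup is a limit, then $\mathcal E_n\ge n^{-C}$ for all large $n$. If also $\tau<1$, Lemma B.1 gives $\mathcal E_n\le n^{-c}$ for large $n$. Then $\mathcal E_n-\mathcal E_{n^L}\ge n^{-C}/2$ for a fixed large integer $L$.

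In both cases, (7) gives $\|D'\|_\infty\ge n^{-C}$ for the relevant $n$, after enlarging $C$. Lemma B.2, with $b=\frac12\log(1/r)$ and constant $B_0=B_1$, gives $Z(D')=O(\log n)$. By (3), every embedding in $S_n$ is one of these zeros. ∎

### B.7 Proof of Theorem 4

Write $s(u-v)=1-p(u,v)$ and $T(x)=\Pr[X>x]$. For each of the three families,
$$\int_0^\infty T(x)e^{-zT(x)}\,dx\asymp z^{-\kappa}\qquad(z\to\infty).\tag{18}$$
This follows by substituting $t=T(x)$. The exponent is $\kappa=1+1/\beta$ for $\mathrm{Beta}(\cdot,\beta)$, $\kappa=1$ for exponential values, and $\kappa=1-1/\alpha$ for $\mathrm{Pareto}(\alpha)$.

For an optimal set $S$ of size $n$, put $R_n(u,x)=\prod_{v\in S}(1-T(x)s(u-v))$. The expected best value is $\iint\mu(u)(1-R_n(u,x))\,dx\,d\sigma(u)$. Differentiating in the position of one item shows that every item is a zero of
$$G_n(v)=n^\kappa\iint\mu(u)R_n(u,x)\frac{T(x)s'(u-v)}{1-T(x)s(u-v)}\,dx\,d\sigma(u).$$

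Choose a strip on which $s$ is holomorphic, $s'$ is bounded, and both $|s|$ and $|1-s|$ are at most $1-c$. On this strip, $c\le|1-Ts|\le1-cT$, so $|R_n|\le e^{-cnT}$. For real $u$, we also have $R_n\ge e^{-CnT}$. By (18), the functions
$$h_n(u)=n^\kappa\int_0^\infty T(x)R_n(u,x)\,dx$$
are holomorphic and uniformly bounded on the strip. On $\mathbb R$, they are bounded below by a positive constant.

Dropping the denominator in $G_n$ changes it by at most $Cn^\kappa\int_0^\infty T^2e^{-cnT}dx$. This is $O(1/n)$, by (18) and the bound $Te^{-cnT/2}\le C/n$.

Suppose the number of distinct embeddings tends to infinity along a subsequence. By Montel's theorem, we may assume that $h_n$ converges to a function $h$ that is analytic and positive on the circle. Then $G_n$ converges uniformly on the strip to
$$G(v)=\int\mu(u)h(u)s'(u-v)\,d\sigma(u).$$
The functions $G_n$ have unboundedly many real zeros per period, so Hurwitz's theorem forces $G\equiv0$. Since no Fourier coefficient of $s$ vanishes, $\mu h$ is constant almost everywhere. Thus $\mu$ is analytic, a contradiction. ∎

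### B.8 The two example kernels

Put $t=u\cdot v$. In both examples, $-\log p$ is analytic on $[-1,1]$, so $\lambda_k$ decays at least exponentially. It also has an expansion $\sum_jc_jt^j$ on $[-1,1]$ with $c_j\ge c^j$ for $j\ge1$. In the affine case, $c_j=t_0^{-j}/j$. In the Gaussian case, $-\log p=\sum_{\ell\ge1}e^{\ell\beta(t-t_0)}/\ell$, and the term $\ell=j$ gives $c_j\ge(\beta e^{-\beta t_0})^j/j$.

By the Funk–Hecke formula, every power $t^j$ has nonnegative multipliers, and the multiplier of $t^k$ in degree $k$ is
$$\prod_{i=1}^k\frac{i}{2i+d-1}\ge(d+1)^{-k}.$$
Hence $\lambda_k\ge(c/(d+1))^k$, and both kernels are regular.

On the circle, the $k$-th Fourier coefficient of $-\log(t_0-\cos x)$ is $r^k/k$ for $k\geq1$, where $r=t_0-\sqrt{t_0^2-1}$. This settles the affine case.

In the Gaussian case, $p/(t_0-t)$ is entire, with zeros at $t_0+2\pi i\ell/\beta$ for integers $\ell\ne0$. These lie outside the closed ellipse through $t_0$ with foci $\pm1$. So the logarithm of this factor has Fourier coefficients $O(r_1^k)$ for some $r_1<r$, and the rate is again $r$.

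Finally, the Fourier coefficients of $1-p$ in the Gaussian case are $e^{-\beta t_0}I_k(\beta)>0$, where $I_k$ is the modified Bessel function. So Theorem 4 applies to this kernel. ∎
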